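\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\ub}{u^{\circ}}

\title{A Short Proof of the Sub-optimality of Affine Policies\\
for Quadratic Control from Bilinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit quadratic control of a linear system whose output is bilinear in
the state and the input. Sattar, Choi, Jedra, Fazel and Dean showed that the
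optimal policy is in general not affine in the estimated state, by matching
coefficients in a quintic equation at the second-to-last stage. We give a
simpler proof which works at every stage before the last. One cost comparison
shows that the optimal input stays within a bounded distance of the linear
quadratic Gaussian (LQG) input and that, when the state is uncertain enough,
it never switches the sensor off. By the intermediate value theorem, no
continuous policy can do both. We also recover the original result for the
second-to-last stage, at every level of uncertainty, and the explicit
two-stage controller, in a few lines each.
\end{abstract}

\section{Introduction}
When the gain of a sensor depends on the control input, each input both moves
the state and determines how well it is seen. This is an instance of the dual
effect of control~\cite{Fel60,BT74}. A basic model for it is a linear system
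with bilinear observations, Gaussian noise and quadratic cost over $T$ stages.
Without the bilinear term this is the LQG problem, whose optimal input is
linear in the Kalman estimate. With it, the main theorem of Sattar et
al.~\cite[Theorem~1]{SCJ25} states that for $T\ge2$ and $k\le T-2$, the optimal
policy at time $k$ is in general not affine in the estimate.

Their proof takes a scalar system and carries out two steps of dynamic
programming. It turns the critical point condition into a quintic equation,
substitutes an affine policy, and computes coefficients until they conflict.
The later tutorial~\cite[Theorem~6.1]{SJS26} also argues from the critical
point equation. This route needs an explicit cost-to-go, and the computation
in~\cite{SCJ25} is carried out only for $k=T-2$.

The proof below needs no formula for the cost-to-go. A scalar bilinear sensor
has a \emph{blind input}, at which it returns pure noise. A continuous policy
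that stays near the LQG policy takes every real value, so it uses the blind
input at some estimate. When the state is uncertain enough, this costs more
than stepping aside from the LQG input at every remaining stage.

The ingredients have precedents. We rewrite the cost by the classical
completion of squares~\cite[Chapter~8]{Ast70}. The blind input already appears
in~\cite[Theorem~2]{SCJ25}. Keeping the input away from an uninformative value
is an old device in adaptive control~\cite{Wit95}, where jumps in optimal dual
controllers have been seen numerically~\cite{AH86}. The closest work in
technique is that of Maynard-Zhang et al.~\cite{MCS26}, who use a similar cost
decomposition (their Proposition~1) and a probing policy to show that
certainty-equivalent control can lose $\Omega(T)$ under bilinear observations.
Cao et al.~\cite{CDL26} find experimentally that a belief space controller
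departs further from certainty equivalence as the uncertainty grows. What we
add is the use of a cost comparison to confine the \emph{range} of the optimal
policy, which excludes all affine policies at once.

\emph{Contributions:} (i) We prove \cite[Theorem~1]{SCJ25} for every
$k\le T-2$ from a single inequality, with ``continuous'' in place of
``affine''. (ii) For $k=T-2$ and arbitrary variance, we replace the quintic by
the fact that a bounded polynomial is constant. (iii) We shorten the derivation
of the two-stage controller of \cite[Theorem~2]{SCJ25}. (iv) We give a
condition under which affinity fails along the optimal trajectory itself.

\section{Preliminaries and Problem Setting}
\emph{Notations:} $\Ncal(m,s)$ is the Gaussian law with mean $m$ and variance
$s$. The theorem asserts the existence of counterexamples, so we work with
scalar systems, as does the proof in~\cite{SCJ25}.
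Section~\ref{sec:affine} transfers the examples to any dimensions.

\subsection{Bilinear Observation Optimal Control Problem}
The system is
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=(C_0+C_1u_t)x_t+z_t .
\end{equation}
A policy chooses $u_t$ as a measurable function of
$\Ical_t=\{u_0,y_0,\dots,u_{t-1},y_{t-1}\}$, and the goal is to minimize
\begin{equation}\label{eq:cost}
\E\Big[Q_Tx_T^2+\sum_{t=0}^{T-1}\big(Qx_t^2+Ru_t^2\big)\Big].
\end{equation}

\begin{assumption}\label{as:main}
(i) The variables $x_0\sim\Ncal(\xhat_0,\Sigma_0)$, $w_t\sim\Ncal(0,\Sigma_w)$
and $z_t\sim\Ncal(0,\Sigma_z)$ are independent; (ii) $Q_T,Q,R>0$;
(iii) $A,B,C_1\ne0$ and $\Sigma_0,\Sigma_z>0$.
\end{assumption}
Items (i) and (ii) are the standing assumption of~\cite{SCJ25}, and (iii) is
the non-degeneracy used in its proof. We put no restriction on $C_0$ or on
$\Sigma_w\ge0$.

\subsection{Input-Dependent State Estimation}
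Define the blind input $\ub$, a noise scale $\sigma$, and a function $r$ by
\begin{equation}\label{eq:r}
\ub:=-\frac{C_0}{C_1},\qquad \sigma:=\frac{\sqrt{\Sigma_z}}{|C_1|},\qquad
r(s,u):=\Big(\frac1s+\frac{(u-\ub)^2}{\sigma^2}\Big)^{-1}.
\end{equation}
Then $0<r(s,u)\le s$, with equality only at $u=\ub$. Suppose that
$x_t\mid\Ical_t\sim\Ncal(\xhat_t,\Sigma_t)$, as holds at $t=0$. Given
$\Ical_t$, the input is fixed and $(x_t,y_t)$ is jointly Gaussian. Observing
$y_t$ adds $(C_0+C_1u_t)^2/\Sigma_z$ to the precision of $x_t$, leaving
variance $r(\Sigma_t,u_t)$. Hence
$x_{t+1}\mid\Ical_{t+1}\sim\Ncal(\xhat_{t+1},\Sigma_{t+1})$, where
\begin{equation}\label{eq:kf}
\Sigma_{t+1}=A^2r(\Sigma_t,u_t)+\Sigma_w,\qquad
\xhat_{t+1}\mid\Ical_t\sim
\Ncal\big(A\xhat_t+Bu_t,\;A^2(\Sigma_t-r(\Sigma_t,u_t))\big).
\end{equation}
This is the Kalman filter~\cite{Kal60}. The problem that remains at time $k$
thus depends on the past only through $(\xhat_k,\Sigma_k)$.

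\begin{definition}[Optimal feedback law]
The \emph{tail problem} at $(k,\xhat,s)$ is the problem above started at time
$k$ from $x_k\sim\Ncal(\xhat,s)$. An \emph{optimal feedback law} at time $k$ is
any function $\mu_k^\star$ on $\R\times(0,\infty)$ such that
$\mu_k^\star(\xhat,s)$ is the first input of an optimal policy for this tail
problem. Ties may be broken arbitrarily.
\end{definition}

\section{Main Results}
The LQG input is $L_t\xhat_t$, where $K_T=Q_T$ and, for $t\le T-1$,
\begin{equation}\label{eq:riccati}
\alpha_t=R+B^2K_{t+1},\qquad L_t=-\frac{ABK_{t+1}}{\alpha_t},\qquad
P_t=\alpha_tL_t^2,\qquad K_t=Q+A^2K_{t+1}-P_t .
\end{equation}
Set $P_T:=0$ and $G_t:=A^2P_{t+1}$. By induction
$K_t=Q+A^2RK_{t+1}/\alpha_t>0$. Hence $\alpha_t>0$ and $L_t\ne0$ for
$t\le T-1$, and $G_t>0$ for $t\le T-2$, while $G_{T-1}=0$.

\subsection{Sub-optimality of Affine Policies}\label{sec:affine}
Completing the square (Section~\ref{sec:derivation}) shows that, up to a
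constant which does not depend on the policy, the cost of a tail problem is
\begin{equation}\label{eq:decomp}
\E\sum_{t=k}^{T-1}\ell_t,\qquad\text{where}\quad
\ell_t:=\alpha_t(u_t-L_t\xhat_t)^2+G_t\,r(\Sigma_t,u_t)\ \ge\ 0 .
\end{equation}
The first term charges for leaving the LQG input, and the second for the
uncertainty left after the measurement. Let
$M_k:=\sigma\sum_{t=k}^{T-1}(\alpha_t+G_t)$.

\begin{theorem}[No affine law is optimal]\label{thm:main}
Let Assumption~\ref{as:main} hold, $T\ge2$ and $0\le k\le T-2$. No optimal
feedback law $\mu_k^\star(\xhat,s)$ is affine in $\xhat$, even with
coefficients that depend on $s$. More precisely, the map
$\xhat\mapsto\mu_k^\star(\xhat,s)$ is
\begin{enumerate}[label=(\textbf{\alph*}),noitemsep,topsep=2pt]
\item discontinuous for every $s>M_k/G_k$;
\item non-affine for every $s>0$, if $k=T-2$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof1} contains the proof. Part (a) alone gives
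\cite[Theorem~1]{SCJ25}, for all $T$ and $k$ and for every system satisfying
Assumption~\ref{as:main}. Part (b) is the exact conclusion of the quintic
computation in~\cite{SCJ25}, so nothing obtained there is lost.

For examples in any dimensions, place $A,B,C_0,C_1$ in the top left entries of
otherwise zero matrices, set any further bilinear coefficients to zero, and
take diagonal costs and covariances. The added states are uncontrolled, the
added outputs are independent noise, and the added inputs only incur cost. The
first input therefore solves the scalar problem.

The same decomposition gives the two-stage controller of
\cite[Theorem~2]{SCJ25}.

\begin{theorem}[Two-stage controller]\label{thm:two}
Let Assumption~\ref{as:main} hold, $T=2$ and $L_0\xhat_0=\ub$. If
$\Sigma_0>\sigma\sqrt{\alpha_0/G_0}$, then the LQG input is a strict local
maximizer of the cost-to-go at time $0$, and the optimal inputs are
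\[
u_0^\star=L_0\xhat_0\pm\Big(\sigma\sqrt{G_0/\alpha_0}-\sigma^2/\Sigma_0\Big)^{1/2},
\qquad u_1^\star=L_1\xhat_1 .
\]
Otherwise the LQG input is the unique minimizer.
\end{theorem}
This is proved in Section~\ref{sec:proof2}. The condition on $\Sigma_0$ is the
noise condition of~\cite{SCJ25} with the case of equality removed, since there
the LQG input is a minimizer.

\subsection{Sufficient Condition for Failure Along the Optimal Trajectory}
Like the proof in~\cite{SCJ25}, Theorem~\ref{thm:main} fixes the variance and
lets the estimate range over $\R$. The following complement, proved in
Section~\ref{sec:proof3}, shows that the failure in part (a) is not confined to
estimates and variances that the system never visits.

\begin{proposition}[Sufficient condition]\label{prop:closed}
Let Assumption~\ref{as:main} hold, and suppose that
$\min(\Sigma_0,\Sigma_w)>M_t/G_t$ for all $t\le T-2$. Fix any $\xhat_0$, any
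policy minimizing~\eqref{eq:cost}, and $1\le k\le T-2$. Then there are no
$\Ical_{k-1}$-measurable $a,b$ such that $u_k=a\xhat_k+b$ almost surely.
\end{proposition}
This covers coefficients that are constants or functions of $\Sigma_k$. The
ratios $M_t/G_t$ do not involve $\Sigma_0$ or $\Sigma_w$, so the hypothesis is
easy to meet. For example, $A=B=C_1=Q=\Sigma_z=1$ and $R=Q_T=2$ give $K_t=2$,
$\alpha_t=4$, $G_t=1$ and $M_t=5(T-t)-1$ for $t\le T-2$. Thus
$\Sigma_0=\Sigma_w=5T$ works for all these stages at once.

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
\begin{proof}
Fix $s$ and write $\mu(\xhat)=\mu_k^\star(\xhat,s)$.

\textbf{(a)} Consider the \emph{side-stepping policy}, which at each time $t$
plays whichever of $L_t\xhat_t\pm\sqrt\sigma$ is farther from $\ub$ (the plus
sign in a tie). It has $(u_t-\ub)^2\ge\sigma$, so $r(\Sigma_t,u_t)\le\sigma$
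and $\ell_t\le\sigma(\alpha_t+G_t)$. Its cost~\eqref{eq:decomp} is therefore at
most $M_k$. An optimal policy does no worse, and every $\ell_t$ is nonnegative,
so
\begin{equation}\label{eq:key}
\alpha_k\big(\mu(\xhat)-L_k\xhat\big)^2+G_k\,r\big(s,\mu(\xhat)\big)\le M_k
\qquad\text{for all }\xhat\in\R .
\end{equation}
Since $L_k\ne0$, the first term forces $\mu$ to take values on both sides of
$\ub$. Since $G_k\,r(s,\ub)=G_ks>M_k$, the second term forbids the value $\ub$.
By the intermediate value theorem, $\mu$ is not continuous.

\textbf{(b)} The last input can always make $\ell_{T-1}=0$, so $\mu(\xhat)$
minimizes $\ell_k$ alone. Hence
\[
G_k\,\partial_ur(s,u)=2\alpha_k(L_k\xhat-u)\qquad\text{at }u=\mu(\xhat).
\]
This equation determines $\xhat$ from $u$, so $\mu$ is injective. If $\mu$ were
affine, it would have an affine inverse on $\R$. Substituting
$\xhat=\mu^{-1}(u)$ would show that $\partial_ur(s,\cdot)$ is affine, so that
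$r(s,\cdot)$ is a polynomial. But $r(s,\cdot)$ is bounded and not constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:proof2}
\begin{proof}
The input $u_1=L_1\xhat_1$ makes $\ell_1=0$, so only $\ell_0$ remains. Put
$q:=(u_0-\ub)^2+\sigma^2/\Sigma_0$. As $L_0\xhat_0=\ub$, we have
$\ell_0=\alpha_0q+G_0\sigma^2/q$ up to a constant. This decreases strictly
until $q^\star:=\sigma\sqrt{G_0/\alpha_0}$ and increases strictly afterwards.
The LQG input is the only one with the smallest possible value
$q=\sigma^2/\Sigma_0$. If this value is below $q^\star$, which is the stated
condition, then the LQG input is a strict local maximizer and the minimizers
solve $q=q^\star$. Otherwise it is the unique minimizer.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}\label{sec:proof3}
\begin{proof}
An optimal policy has $\ell_t\le M_t$ almost surely. Indeed, the event
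$\{\ell_t>M_t\}$ is determined by $\Ical_t$. If it had positive probability,
side-stepping from time $t$ onwards on that event would lower the cost.

By~\eqref{eq:kf} and the hypothesis, $\Sigma_t>M_t/G_t$ for $t\le T-2$, so
$u_{k-1}\ne\ub$ almost surely. Given $\Ical_{k-1}$, the quantities $a$, $b$ and
$s:=\Sigma_k$ are fixed, and $\xhat_k$ is Gaussian with positive variance
by~\eqref{eq:kf}. If $u_k=a\xhat_k+b$ almost surely, then for almost every
$\Ical_{k-1}$ the map $\mu(\xhat)=a\xhat+b$ satisfies the inequality
in~\eqref{eq:key} for Lebesgue-almost every $\xhat$, and so for every $\xhat$
by continuity. We saw in Section~\ref{sec:proof1} that no continuous map does
so when $s>M_k/G_k$.
\end{proof}

\subsection{Derivation of Equation~\eqref{eq:decomp}}\label{sec:derivation}
\begin{proof}
Since $R>0$, a policy has finite cost exactly when its inputs are square
integrable, and we need only consider such policies. The side-stepping policy
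is one of them, by induction and $\E\xhat_t^2\le\E x_t^2$. The
definitions~\eqref{eq:riccati} give the identity
\[
Qx^2+Ru^2+K_{t+1}(Ax+Bu)^2=K_tx^2+\alpha_t(u-L_tx)^2 .
\]
Evaluate it at $(x_t,u_t)$, take expectations using
$\E(Ax_t+Bu_t)^2=\E x_{t+1}^2-\Sigma_w$, and sum over $t$. The terms
$K_t\E x_t^2$ telescope, so the cost of the tail problem is
\[
K_k(\xhat^2+s)+\Sigma_w\sum_{t=k+1}^{T}K_t
+\sum_{t=k}^{T-1}\alpha_t\E(u_t-L_tx_t)^2 .
\]
Conditioning on $\Ical_t$ gives
$\alpha_t\E(u_t-L_tx_t)^2=\E[\alpha_t(u_t-L_t\xhat_t)^2+P_t\Sigma_t]$. Finally,
$P_k\Sigma_k=P_ks$ is a constant, $P_T=0$, and
$P_{t+1}\Sigma_{t+1}=G_t\,r(\Sigma_t,u_t)+P_{t+1}\Sigma_w$ by~\eqref{eq:kf}.
\end{proof}

\section{Conclusion and Discussion}
Affine policies fail under bilinear observations because they cannot follow the
LQG input without passing through the blind input. This is the content
of~\eqref{eq:key}, which holds at every stage and requires no knowledge of the
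optimal policy at later times.

The statement in~\cite{SCJ25} takes the existence of an optimal policy as
given, and it is not needed to exclude affine ones. It does hold. In the
dynamic program for~\eqref{eq:decomp}, suppose the value function at time $t+1$
is bounded and continuous. By~\eqref{eq:kf} and dominated convergence, the
objective at time $t$ is continuous, and it tends to infinity with $|u|$,
locally uniformly in $(\xhat,s)$. Its minimum is therefore attained, continuous
and at most $M_t$, and the smallest minimizer is a measurable optimal law.

Some threshold is needed for the discontinuity in Theorem~\ref{thm:main}(a).
Since $\partial_u^2r\ge-2s^2/\sigma^2$, the objective at $k=T-2$ is strongly
convex for $s<\sigma\sqrt{\alpha_k/G_k}$, and its minimizer is then continuous.
We leave two questions open. One is whether the threshold can be taken
independent of the horizon. The other is whether non-affinity at \emph{every}
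variance, as in part (b), also holds for $k<T-2$.

\end{document}
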